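# Learning Schemas for Unordered XML with Repeated Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciucanu and Staworko studied the learning of *disjunctive multiplicity schemas* (DMS), whose rules mention each symbol at most once. We determine how far this restriction can be relaxed. When a rule may mention each symbol $k$ times, polynomially many positive examples suffice if and only if $k\le 2$.

For $k=3$ we construct a rule over $n$ symbols that requires $3^{n/3}$ positive examples, whatever the running time and output format of the learner. For $k=2$, a polynomial-time learner identifies every rule from polynomially many words of linear length and returns an efficient validator. It returns the rule in the original syntax if we allow either exponential time or one exponentially long example. The definition of Ciucanu and Staworko allows the latter.

With negative examples, exhaustive search is essentially optimal already for $k=1$. Under the Strong Exponential Time Hypothesis (SETH), for no $\delta>0$ can consistency over $n$ labels be decided in time $2^{(1-\delta)n^2\log n}$ times a polynomial. Unconditionally, a deterministic learner that proposes DMS and receives counterexamples needs $2^{(1-o(1))n^2\log n}$ rounds.

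## 1. Introduction

In data-centric XML, a schema often has to say how many children of each kind an element has, while their order is irrelevant. Suppose that every customer registers one channel for calls and a separate one for written messages. With $\Vert$ denoting unordered concatenation, we would write

$$\mathit{customer}\to \mathit{name}\,\Vert\,(\mathit{landline}\mid \mathit{mobile})\,\Vert\,(\mathit{mobile}\mid \mathit{email}).$$

This rule follows the grammar of DMS [4], except that *mobile* is written twice. The repetition cannot be avoided, because a DMS that permits two *mobile* children also permits three.

Ciucanu and Staworko [7] investigated how to infer a DMS from documents. In their framework, every schema must have a small *characteristic sample*, which makes the learner return that schema whatever correct examples are added. Their main conclusions are that DMS are learnable from positive examples, and that negative examples make consistency checking NP-complete.

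Their learner relies on conflicts between pairs of symbols. With repeated symbols, pairs no longer suffice: the rule above allows any two kinds of channel, but not all three. A rule with two occurrences per symbol can even have exponentially many minimal conflicts.

We write $k$-DMS for schemas whose rules mention each symbol at most $k$ times, and we establish the limits of both conclusions of [7].

- **Positive examples.** Learnability extends to 2-DMS and fails unconditionally for 3-DMS. It also fails with two occurrences if one disjunction may carry a numeric bound. Numeric occurrences are an extension proposed in [7].
- **Negative examples.** The hardness in [7] is explained by the intuition that one may have to try all minimal candidates. Under SETH, we show that trying *all schemas* is optimal up to a factor $1+o(1)$ in the exponent. The same holds unconditionally for the number of rounds of user feedback.

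| Formalism | + examples only | + and − examples (if P ≠ NP) |
|---|---|---|
| DMS | Yes ([7], Th. 4.8) | No [7]; tight bounds in Th. 6.2 |
| 2-DMS | **Yes** (Th. 4.8) | No (Th. 6.3) |
| $k$-DMS, fixed $k\ge3$ | **No**: $2^{\Theta(n)}$ examples (Th. 5.2) | No (Th. 6.3) |

*Table 1. Learnability in the sense of [7], which bounds the number of examples and not their size.*

Our learner for $k=2$ serves to locate the threshold. Its polynomial has a large degree, and it does not promise a minimal schema on samples that are not characteristic.

**Related work.** The closest lower bound concerns ordered XML. Bex et al. [3, Theorem 3.2] show that deterministic regular expressions over $n$ symbols need exponential characteristic samples when $2n+3$ occurrences per symbol are allowed. Like them, we use the telltale argument of Angluin [1], but our construction needs only three occurrences. Boneva et al. [5] extend DMS with intervals and keep the single-occurrence restriction. They also prove membership and containment intractable for general unordered expressions.

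We do not rely on the positive result of [7]. As printed, its Algorithm 1 makes a set of several symbols required only when they conflict, so it never returns $(a\mid b)^+$. Our proof covers $k=1$, including this case.

Two-occurrence rules lead to bicircular matroids. Seymour [15] recognizes graphic matroids from an independence oracle, and Coullard, del Greco and Wagner [8] solve a restricted recognition problem for bicircular ones. Our Lemma 4.6 is in the same spirit. We prove it directly and claim no priority for it as a statement about matroids.

We also use the reconstruction of coverage functions by Chakrabarty and Huang [6], and the simulation of queries on a sample by Goldman and Mathias [9]. Encoding colorings in consistency problems goes back to Pitt and Valiant [14]. A SETH-tight bound for another search over partitions appears in [10].

**Organization.** Sections 2 and 3 give the definitions. Section 4 treats two occurrences and Section 5 treats three; they can be read independently. Section 6 considers negative examples, and Section 7 lists open questions.

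## 2. Preliminaries

The alphabet $\Sigma$ has $n$ symbols. Logarithms are binary.

**Unordered words.** A *word* is a function $w:\Sigma\to\mathbb N_0$. Its *support* is the set of symbols with $w(a)>0$, and $w(X)=\sum_{a\in X}w(a)$. Concatenation $\uplus$ is pointwise addition, $\le$ is the pointwise order, and $\varepsilon$ is the empty word.

**Multiplicity schemas.** The multiplicities $0,1,?,+,*$ stand for $\{0\}$, $\{1\}$, $\{0,1\}$, $\{1,2,\dots\}$ and $\mathbb N_0$. A *clause* has the form $(a_1^{M_1}\mid\dots\mid a_j^{M_j})^M$. An *expression* is a possibly empty product $F_1\Vert\dots\Vert F_m$ of clauses. In its language $L(E)$, the operator $\mid$ is union, $\Vert$ is concatenation, and an exponent $M$ concatenates any number $i\in M$ of words.

A *$k$-DME* is an expression in which each symbol is written at most $k$ times, so it has at most $kn$ clauses. A *$k$-DMS* consists of a root label and a $k$-DME for each label, called its *rule*. A finite unordered tree satisfies the schema if it has that root label and the children of every node form a word of the rule of the node's label. DME and DMS are the case $k=1$.

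The *alphabet* of a clause $F$ is the set of symbols occurring in words of $L(F)$. The clause is *required* if $\varepsilon\notin L(F)$, and *iterated* if $M\in\{+,*\}$. The following facts are immediate.

- The set $L(F)\cup\{\varepsilon\}$ is downward closed.
- An iterated clause accepts every nonempty word over its alphabet.
- Any other clause accepts only powers of single symbols. For each $a$ in its alphabet, the positive powers it accepts are either $a$ alone or all of them.

**Transversal matroids.** A *presentation* assigns to each element $e$ of a finite set $U$ a set $N(e)$ of *vertices*, its neighbors. Its *degree* is $\max_e|N(e)|$. A set $X\subseteq U$ *avoids* a vertex $v$ if $v\notin N(X)=\bigcup_{e\in X}N(e)$.

A set is *independent* if its elements can be matched to distinct neighbors. This defines a matroid [13], whose rank function we denote by $\rho$. A *circuit* is a minimal dependent set, and a *cyclic* set is a union of circuits. We write $\mathrm{cyc}(X)$ for the union of the circuits contained in $X$. We need three standard facts.

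**(M1)** If $I$ is independent and $I+e$ is not, then $I+e$ contains a unique circuit, called *fundamental*. Deleting any element of this circuit from $I+e$ restores independence. If $I$ is a maximal independent subset of $X$, then $\mathrm{cyc}(X)$ is the union of the fundamental circuits of the elements of $X\setminus I$. Thus ranks, fundamental circuits and $\mathrm{cyc}$ are computable with polynomially many independence tests.

**(M2)** If $Z$ is cyclic, then $\rho(Z)=|N(Z)|$. Indeed, the defect form of Hall's theorem gives $\rho(Z)=\min_{X\subseteq Z}(|Z\setminus X|+|N(X)|)$. Deleting an element outside a minimizer would lower the rank, which is impossible in a cyclic set.

**(M3)** Let $C$ be a circuit with $N(C)\neq\emptyset$ in a presentation of degree at most 2. Let $h$ count its elements with exactly one neighbor, and let $d(u)$ count its elements adjacent to $u$. Then

$$d(u)\ge2\ \text{ for all }u\in N(C),\qquad h+\sum_{u\in N(C)}(d(u)-2)=2 .$$

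Indeed, $|N(C)|=|C|-1$ by (M2). If $u$ were adjacent to just one element of $C$, deleting that element would leave a dependent set. The equation follows by counting adjacencies. In particular, $h\le2$ and $d(u)\le4$.

We also use the following result.

**Lemma 2.1** ([6, Theorem 2.2]). *Let $V_1,\dots,V_q$ be unknown subsets of an unknown finite set $V$. Given an oracle for $J\mapsto|\bigcup_{j\in J}V_j|$, one can compute the multiset of the nonempty sets $\{j: v\in V_j\}$, for $v\in V$, in time polynomial in $q$ and $|V|$.*

## 3. Learning framework

We adopt the framework of [7]. The concepts are expressions or schemas, and the examples are words or trees, respectively. A *sample* is a finite nonempty set of examples. Until Section 6 all examples are positive, and we disregard schemas with an empty language, which have no sample. The learner receives $\Sigma$ together with the sample. Since concepts have size polynomial in $n$ for fixed $k$, we state all bounds in terms of $n$.

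**Definition 3.1.** A learner is *sound* if it returns a concept consistent with the sample whenever one exists, and *null* otherwise. It is *complete* if every concept $c$ has a consistent *characteristic sample* $CS_c$: on every sample that contains $CS_c$ and is consistent with $c$, the output is equivalent to $c$.

A class is *learnable in polynomial time and data* if it has a sound and complete polynomial-time learner whose outputs belong to the class and whose characteristic samples have polynomial cardinality.

The definition bounds cardinality because the smallest tree of a DMS may already have exponential size [7]. For words, we also keep track of lengths.

## 4. Learning 2-DMS from positive examples

We first describe a 2-DME by a triple that generalizes the characterizing triples of [4, 7]. Next, we compute this triple by asking questions about the language. Finally, we answer the questions from a sample and pass to trees.

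**Required clauses.** Let $P_E$ be the multiset of the alphabets of the required clauses of $E$. A word $w$ *covers* $P_E$ if we can choose a symbol $\mu(F)$ in the alphabet of each required clause $F$ so that every $a$ is chosen at most $w(a)$ times. Let

$$K_E=\{w: w\le z\text{ for some }z\in L(E)\}.$$

The next lemma holds for any number of occurrences. Its proof is an exchange argument in the style of Mendelsohn and Dulmage [12].

**Lemma 4.1.** *A word belongs to $L(E)$ iff it belongs to $K_E$ and covers $P_E$.*

*Proof.* Necessity is clear. Conversely, let $w\in K_E$ cover $P_E$ by $\mu$. By downward closure, $w=\biguplus_F w_F$ with $w_F\in L(F)\cup\{\varepsilon\}$. Choose the decomposition that maximizes the number of required $F$ such that $w_F$ contains $\mu(F)$. Reserve one copy of $\mu(F)$ in each such $w_F$.

Suppose that $w_F=\varepsilon$ for a required $F$, and let $a=\mu(F)$. Fewer than $|\mu^{-1}(a)|\le w(a)$ copies of $a$ are reserved. Moving an unreserved copy to $w_F$ improves the decomposition, a contradiction. Hence $w_F\in L(F)$ for every $F$. ∎

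**Conflicts.** From now on, $E$ is a 2-DME. The language $K_E$ is the concatenation of the languages $L(F)\cup\{\varepsilon\}$. To describe it, replace each iterated clause by one clause $a^*$ for every $a$ in its alphabet. We call the clauses of the resulting expression *slots*.

Let $N(a)$ be the set of slots that can produce $a$, so $|N(a)|\le2$. Let $N^+(a)\subseteq N(a)$ consist of those that can produce every positive power of $a$. The symbol $a$ is *unbounded* if $N^+(a)\ne\emptyset$, or equivalently if $aaa\in K_E$. Let $\Sigma_\infty$ be the set of unbounded symbols.

A bounded symbol $a$ has two *tokens* $a_1,a_2$, and an unbounded symbol $a$ has one token $a$. For $H\subseteq\Sigma_\infty$, the presentation $G_H$ gives the tokens of $a$ the neighbors $N^+(a)$ if $a\in H$, and $N(a)$ otherwise.

Call $w$ *admissible* if $w(a)\le2$ for every bounded $a$. All words of $K_E$ are admissible. For an admissible $w$, let $\mathrm{tok}(w)$ contain the first $w(a)$ tokens of each bounded $a$, and the token of each unbounded symbol in the support. Let $H(w)=\{a\in\Sigma_\infty:w(a)\ge2\}$.

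**Example 4.2.** In $(a^+\mid b)\Vert(a\mid c)$, the token $a$ is adjacent to both slots in $G_\emptyset$, but only to the first slot in $G_{\{a\}}$. Accordingly, $ab\in K_E$ and $aab\notin K_E$.

There may be exponentially many presentations $G_H$, but quadratically many suffice.

**Lemma 4.3.** *For an admissible word $w$, the following are equivalent:*

1. *$w\in K_E$;*
2. *$\mathrm{tok}(w)$ is independent in $G_{H(w)}$;*
3. *$\mathrm{tok}(w)$ is independent in $G_H$ for every $H\subseteq H(w)$ with $|H|\le2$.*

*Proof.* Assume (1) and distribute $w$ among the slots. Different symbols use different slots, and so do different copies of a bounded symbol. If $a\in H(w)$, then $N(a)\setminus N^+(a)$ contains at most one slot, which yields at most one copy. So $a$ uses a slot of $N^+(a)$, and (2) follows. Conversely, a matching as in (2) tells each slot what to produce, which gives (1).

Shrinking $H$ only adds neighbors, so (2) implies (3). If (2) fails, take a circuit $C\subseteq\mathrm{tok}(w)$ of $G_{H(w)}$, and let

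$$H=\{a\in C\cap H(w):|N^+(a)|=1\}.$$

By (M3), $|H|\le2$. Every other $a\in C\cap H(w)$ satisfies $N^+(a)=N(a)$. Hence $C$ is dependent in $G_H$, and (3) fails. ∎

A *triple* for $E$ consists of $\Sigma_\infty$, of $P_E$, and of a family containing some presentation of the matroid of each $G_H$ with $|H|\le2$. These presentations may have any degree. By Lemmas 4.1 and 4.3, a triple determines $L(E)$ and decides membership in polynomial time by bipartite matching.

**Reconstructing the matroids.** Algorithm 1 receives an independence oracle for a matroid that has an unknown presentation $N$ of degree at most 2. The matroid may have exponentially many circuits. The algorithm lists polynomially many cyclic sets that together determine all of them.

> **Algorithm 1.** Computing a presentation.
>
> 1. Compute a basis $B$ and the fundamental circuit $C_f$ of each $f\notin B$.
> 2. For $b\in B$, let $W_b$ be the union of the sets $C_f\setminus(C_e\cup C_g)$ over all $e,f,g\notin B$ such that $b\in C_e\cap C_g$ and neither of $C_f\cap C_e$ and $C_f\cap C_g$ contains the other.
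> 3. Let $\mathcal Z$ consist of the sets $\mathrm{cyc}\big((W_b\cup\bigcup_{f\in Y_0}C_f)\setminus X\big)$, for all $b\in B$, all $Y_0\subseteq U\setminus B$ with $|Y_0|\le8$, and all $X\subseteq U$ with $|X|\le32$.
> 4. Apply Lemma 2.1 to the function $\mathcal J\mapsto\rho(\bigcup\mathcal J)$ on subsets of $\mathcal Z$. Pad the result with empty sets to obtain $\tau_1,\dots,\tau_{|B|}\subseteq\mathcal Z$.
> 5. Return $N'(e)=\{i:\text{every }Z\in\mathcal Z\text{ containing }e\text{ belongs to }\tau_i\}$.

For the analysis, fix a matching of $B$ in the unknown presentation. Let $V$ be the set of matched vertices, and let $b_u$ be the element matched to $u\in V$.

We may delete all vertices outside $V$. To see this, let $V_0$ be the set of vertices reachable by alternating paths from $U\setminus B$. Since $B$ is a basis, $V_0\subseteq V$. The elements outside $B$, and the elements $b_u$ with $u\in V_0$, have all their neighbors in $V_0$. Every remaining element $b_u$ can always be matched to $u\notin V_0$. So the deletion preserves the matroid.

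Now $N(b_u)$ is either $\{u\}$ or a pair $\{u,p(u)\}$. In the second case we call $p(u)$ the *parent* of $u$. Let $A(u)$ be the set of vertices on the walk $u,p(u),p(p(u)),\dots$, which may stop or enter a cycle. For $f\notin B$, let $A(f)=\bigcup_{x\in N(f)}A(x)$. Then

$$C_f=\{f\}\cup\{b_u:u\in A(f)\}.\tag{1}$$

Indeed, the right-hand side has more elements than neighbors, so it contains $C_f$. For each $u\in A(f)$, shifting the matching along a path from $f$ to $u$ shows that $B+f-b_u$ is independent, so $b_u\in C_f$.

Fix $v\in V$ and write $W=W_{b_v}$.

**Lemma 4.4.** *The set $W$ avoids $v$.*

*Proof.* Let $e,f,g$ satisfy the conditions of line 2, which force them to be distinct. The sets $A(e)$ and $A(g)$ are closed under parents and contain $v$.

Suppose that an element of $C_f\setminus(C_e\cup C_g)$ is adjacent to $v$. If this element is $f$, put $x=v$. Otherwise it is some $b_u$ with $p(u)=v$ and $u\notin A(e)\cup A(g)$, and we choose $x\in N(f)$ with $u\in A(x)$. In the latter case, no vertex on the walk from $x$ to $u$ lies in $A(e)\cup A(g)$. In both cases,

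$$A(x)\cap A(e)=A(v)=A(x)\cap A(g).$$

If $f$ has another neighbor $y$, then $A(y)\cap A(e)$ and $A(y)\cap A(g)$ are parent-closed subsets of a single walk, so one contains the other. Hence $A(f)\cap A(e)$ and $A(f)\cap A(g)$ are comparable. By (1), this contradicts line 2. ∎

The next lemma is the core of the argument. It shows that $W$ captures a suitable circuit, however long, except for a part covered by eight fundamental circuits.

**Lemma 4.5.** *If an element $z$ lies in a circuit avoiding $v$, then some $Z\in\mathcal Z$ contains $z$ and avoids $v$.*

*Proof.* We proceed in four steps.

*Step 1: contracting trees.* Let $O=\{u:v\notin A(u)\}$. For each $c$ with $p(c)=v$, let $T_c$ consist of the vertices $u\ne v$ whose walk first enters $v$ from $c$. The elements $b_u$ with $u\in T_c\setminus\{c\}$ make $T_c$ a tree with root $c$. These trees, $O$ and $\{v\}$ partition $V$. The set $B_0$ of basis elements avoiding $v$ consists of the tree edges and the elements $b_u$ with $u\in O$.

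Define a presentation $\Gamma$ of degree at most 2. Its elements are those of $U\setminus B$ that avoid $v$, and its vertices are the trees. An element is adjacent to the trees that it *touches*, meaning those containing one of its neighbors. For a set $Y$ of elements of $\Gamma$,

$$B_0\cup Y\text{ is independent}\iff Y\text{ is independent in }\Gamma.\tag{2}$$

Indeed, any matching of $B_0$ occupies all of $O$ and all but one vertex of each tree. Conversely, by rerooting we can leave any chosen vertex of each tree free.

*Step 2: choosing a circuit.* Extend $B_0$ to a maximal independent set $I$ among the elements avoiding $v$. By (M1), $z$ lies in a fundamental circuit $C\subseteq I+e_0$ that avoids $v$. Put $Y=C\setminus B$.

The set $B_0\cup Y$ contains $C$. For $y\in Y$, the set $B_0\cup(Y-y)$ lies in the independent set $I+e_0-y$. By (2), $Y$ is a circuit of $\Gamma$. Applying (M1) to $B\cup Y$ also gives

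$$C\subseteq\bigcup_{f\in Y}C_f.\tag{3}$$

We will find $Y_0\subseteq Y$ with $|Y_0|\le8$ and

$$C\subseteq W\cup\bigcup_{f\in Y_0}C_f.\tag{4}$$

This suffices. By (M3), each $C_f$ has at most four elements adjacent to $v$. Take these elements, for all $f\in Y_0$, as the set $X$ in line 3. The resulting member of $\mathcal Z$ contains $C$, and it avoids $v$ by Lemma 4.4.

If $Y$ touches no tree, then $|Y|=1$ and we take $Y_0=Y$. So assume that $Y$ touches a tree. Then every $f\in Y$ does, and therefore $A(v)\subseteq A(f)$.

*Step 3: regular elements.* Call a tree *special* if it meets $A(v)$. There is at most one special tree, because in that case $A(v)$ is a cycle through $v$. For a non-special tree $T$ and $f\in Y$,

$$A(f)\cap T\text{ is the union of the paths from }N(f)\cap T\text{ to the root of }T.\tag{5}$$

Call $f\in Y$ *regular* if it touches two trees, both non-special and both touched by exactly two elements of $Y$. Let $Y_0$ contain all other elements of $Y$.

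Apply (M3) to $Y$ in $\Gamma$. Since $h>0$ or some $d(T)\ge3$, the set $Y_0$ is nonempty. Moreover,

$$h+\sum_{d(T)\ge3}d(T)\le h+3\sum_T(d(T)-2)\le6 .$$

A special tree with $d(T)=2$ accounts for at most two more elements. Thus $|Y_0|\le8$.

Let $f$ be regular, touching $T$ and $T'$. Let $e$ and $g$ be the other elements of $Y$ touching $T$ and $T'$, respectively. We have $e\ne g$. Otherwise the $|Y|-2$ elements of $Y\setminus\{e,f\}$ would touch at most $|Y|-3$ trees, contradicting the minimality of $Y$.

So $e$ does not touch $T'$, and $g$ does not touch $T$. By (5), the root of $T$ lies in $A(f)\cap A(e)$ but not in $A(g)$. Symmetrically, the root of $T'$ lies in $A(f)\cap A(g)$ but not in $A(e)$. Hence $e,f,g$ satisfy line 2, and

$$f\in C_f\setminus(C_e\cup C_g)\subseteq W.\tag{6}$$

*Step 4: basis elements.* To finish (4), take $b_u\in C$ that lies in no $C_f$ with $f\in Y_0$. Since $Y_0\ne\emptyset$, we have $u\notin A(v)$. By (3), $u\in A(f)$ for a regular $f$, so $u$ lies in one of the two trees that $f$ touches. Call this tree $T$, and define $e,g$ as in Step 3. By (5), $u\notin A(g)$.

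Suppose that $u\in A(e)$. Then $e\notin Y_0$, so $e$ and $f$ each have exactly one neighbor in $T$, located at or below $u$. No other element of $Y$ touches $T$. By (3) and (5), every tree edge of $T$ that belongs to $C$ lies below $u$ or on the path from $u$ to the root $c$.

We have $b_u\in C$, while $b_c\notin C$ because $C$ avoids $v$. Let $u'$ be the first vertex on the path from $u$ to $c$ with $b_{u'}\notin C$. The only element of $C$ adjacent to $u'$ is the preceding edge of that path. This contradicts (M3).

Therefore $u\notin A(e)$, and (6) gives $b_u\in W$. ∎

We can now verify the last two lines of Algorithm 1. By (M2), $\rho(\bigcup\mathcal J)=|\bigcup_{Z\in\mathcal J}N(Z)|$. Since $|V|=|B|$, line 4 computes the sets $\tau_v=\{Z\in\mathcal Z:v\in N(Z)\}$, up to renaming the vertices.

Clearly $N(e)\subseteq N'(e)$, so independent sets remain independent under $N'$. If a circuit $C$ avoids $v$, then Lemma 4.5, applied to each element of $C$, gives $v\notin N'(C)$. Thus $|N'(C)|=|N(C)|<|C|$, and $C$ remains dependent. We have proved the following.

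**Lemma 4.6.** *Given an independence oracle for a matroid with a presentation of degree at most 2, Algorithm 1 computes a presentation of that matroid in polynomial time.*

**From questions to samples.** We compute a triple using two kinds of questions about $L=L(E)$:

- **(Q1)** Given a word $u$, is there a $w\in L$ with $u\le w$?
- **(Q2)** Given $X\subseteq\Sigma$, what is $m(X)=\min_{w\in L}w(X)$?

> **Algorithm 2.** Computing a triple.
>
> 1. Find $\Sigma_\infty$ by asking (Q1) for each word $aaa$.
> 2. Find $P_E$ by applying Lemma 2.1 to $X\mapsto m(\Sigma)-m(\Sigma\setminus X)$.
> 3. For each $H\subseteq\Sigma_\infty$ with $|H|\le2$, run Algorithm 1 on the matroid of $G_H$.

The value $m(X)$ is the number of required clauses whose alphabet is contained in $X$. So the function in line 2 counts the required clauses whose alphabet meets $X$, and Lemma 2.1 returns $P_E$.

In line 3, we test a token set $X$ as follows. Form a word with one letter per token, double the letters in $X\cap H$, and ask (Q1). The answer is correct by Lemma 4.3, since the two tokens of a bounded symbol are interchangeable.

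Break all ties by a fixed order, so that Algorithm 2 is deterministic, and consider its run on $L$. Let $CS_E$ contain a witness for each positive answer to (Q1), and a minimizer for each question (Q2).

These words can be chosen of length at most $5n$. For (Q2), take one letter from each required clause. For (Q1), distribute $u$ among the clauses and add one letter for each required clause left empty.

Given a sample $D$, the learner runs Algorithm 2 with $D$ in place of $L$ in both questions. If $CS_E\subseteq D\subseteq L$, then by induction it asks the same questions and receives the same answers. It therefore obtains the same triple.

On arbitrary samples, we stop the run when it exceeds its polynomial time bound. If it fails, or if its output rejects a word of $D$, we return a triple for $a_1^*\Vert\dots\Vert a_n^*$. This makes the learner sound.

**Returning an expression.** Let $k\in\{1,2\}$ and let the target $E$ be a $k$-DME. For a candidate $k$-DME $E'$, both questions about $L(E')$ can be answered in polynomial time, by Lemma 4.3 and by counting clauses. We *test* $E'$ by checking that Algorithm 2 produces the same triple from $L(E')$ as from $D$.

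When $CS_E\subseteq D\subseteq L(E)$, the target passes this test, and every candidate that passes is equivalent to it. With exponential time we can try all candidates. To obtain polynomial time, we distinguish two cases.

*No symbol is unbounded.* Then every clause produces at most one letter. The number of clauses whose alphabet meets $X$ equals the rank in $G_\emptyset$ of the set of all tokens of symbols in $X$, because each symbol has two tokens and at most two clauses. Lemma 2.1 recovers all nonempty clause alphabets, and $P_E$ says which are required. This gives a $k$-DME equivalent to $E$.

*Some symbol $a$ is unbounded.* Here we use a coding device, which Definition 3.1 permits because it bounds only cardinality. Encode $E$ as an integer $j\ge2$ with polynomially many bits. Some clause produces all positive powers of $a$, and at most one other clause mentions $a$. So $L(E)$ contains a word with exactly $j$ copies of $a$ and at most $2n$ other letters. Add this word to $CS_E$. The learner decodes every count occurring in $D$ and tests the resulting candidates.

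In both cases, if no $k$-DME accepting $D$ is obtained, the learner returns $a_1^*\Vert\dots\Vert a_n^*$. We summarize.

**Lemma 4.7.** *For $k\in\{1,2\}$, the class $k$-DME has sound and complete learners from positive examples of each of the following kinds:*

1. *a polynomial-time learner that returns triples, with characteristic samples of polynomially many words of length at most $5n$;*
2. *an exponential-time learner that returns $k$-DMEs, with the same samples;*
3. *a polynomial-time learner that returns $k$-DMEs, with at most one additional word, which may be exponentially long but has polynomial size when counts are written in binary.*

**From words to trees.** As in [7], we learn each rule from the words of children of the nodes carrying its label. Labels absent from the sample receive the empty expression. If the root labels disagree, we return *null*. This learner is sound and runs in polynomial time when we use Lemma 4.7(3).

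For completeness, fix a target $S$. Call a label *productive* if it is the root of a finite tree obeying the rules. For a label $a$ occurring in some tree of $L(S)$, let $L_a$ consist of the words of its rule that use only productive labels.

The language $L_a$ is nonempty and is defined by a $k$-DME. To obtain one, delete the unproductive symbols, keep non-required clauses non-required, and drop emptied clauses. Moreover, $L_a$ is exactly the set of words of children of $a$-nodes in trees of $L(S)$, since we may replace the subtree at such a node.

For each such $a$ and each word in the characteristic sample of $L_a$, choose one tree of $L(S)$ exhibiting that word at an $a$-node. Every consistent extension of this sample yields a rule with language $L_a$ for each such $a$, and hence a schema equivalent to $S$. This proves the main result of the section.

**Theorem 4.8.** *The classes DMS and 2-DMS are learnable in polynomial time and data from positive examples, in the sense of Definition 3.1.*

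## 5. Learning 3-DMS from positive examples

We now show that one more occurrence makes learning impossible with polynomial data. The idea is that a third occurrence can single out any one of exponentially many minimal conflicts.

For a nonempty set $X=\{a_1,\dots,a_j\}$, write $\langle X\rangle=(a_1^*\mid\dots\mid a_j^*)$. An expression $E_0=\langle X_1\rangle\Vert\dots\Vert\langle X_q\rangle$ defines a presentation on $\Sigma$ by $N(a)=\{i:a\in X_i\}$. A word satisfies $E_0$ iff its support is independent. For each circuit $C\ne\Sigma$, put

$$E=E_0\Vert\langle\Sigma\rangle,\qquad E_C=E_0\Vert\langle\Sigma\setminus C\rangle .$$

**Lemma 5.1.** *Each $L(E_C)$ is a proper subset of $L(E)$, and the differences $L(E)\setminus L(E_C)$ are pairwise disjoint.*

*Proof.* A word with support $Y$ satisfies $E_0\Vert\langle X\rangle$ iff $Y\setminus\{x\}$ is independent for some $x\in X$. This gives the inclusion. It also shows that words with support $C$ belong to the difference.

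Let a word of the difference have support $Y$. Then $Y$ is dependent, but deleting one element makes it independent. By (M1), $Y$ contains a unique circuit $C'$, and deleting any element of $C'$ makes $Y$ independent. Hence $C'$ is disjoint from $\Sigma\setminus C$, so $C'=C$. The word therefore determines $C$. ∎

Consider any complete learner for a class containing these expressions. If $CS_E\subseteq L(E_C)$, then $CS_E\cup CS_{E_C}$ is consistent with both $E$ and $E_C$. The output on this sample would be equivalent to both, which is impossible. So $CS_E$ meets every difference, and **it contains at least one word for each circuit $C\ne\Sigma$**.

To obtain many circuits, let $n=3m$ with $m\ge2$. Partition $\Sigma$ into blocks $\Sigma_1,\dots,\Sigma_m$ of size three, and take

$$E_0=\langle\Sigma_1\cup\Sigma_2\rangle\,\Vert\,\langle\Sigma_2\cup\Sigma_3\rangle\,\Vert\dots\Vert\,\langle\Sigma_{m-1}\cup\Sigma_m\rangle .$$

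This is a 2-DME, so $E$ and all $E_C$ are 3-DMEs.

Choose one symbol from each block. The resulting set is dependent, because there are only $m-1$ clauses. After deleting the symbol of block $i$, we can match block $j<i$ to clause $j$, and block $j>i$ to clause $j-1$. So each of the $3^m$ choices is a circuit. For schemas, use these expressions as rules of a new root label, and make all other labels leaves.

The exponential order is tight for every fixed $k$. If a word of a $k$-DME has more than $k$ copies of $a$, some clause produces at least two of them. That clause can also produce one more or one fewer. Hence membership depends only on the counts capped at $k+1$.

The at most $(k+2)^n$ capped words of the language are thus characteristic for a learner that caps its sample and searches for a $k$-DME with exactly those capped words. The passage to trees in Section 4 multiplies this number by at most $n$. We obtain the following.

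**Theorem 5.2.** *For every $n\ge6$ divisible by 3, there is a 3-DME over $n$ symbols whose characteristic sample has at least $3^{n/3}$ words, for every complete learner of 3-DME from positive examples. The same bound holds for 3-DMS over $n+1$ labels. Neither bound restricts the running time or the output format. For each fixed $k\ge3$, the optimal worst-case cardinality of positive characteristic samples for $k$-DMS is $2^{\Theta(n)}$.*

The construction also limits extensions by numeric occurrences. Let $F^{[0,i]}$ denote the concatenation of at most $i$ words of a clause $F$. For $j=\lfloor n/2\rfloor$, the expression $\langle\Sigma\rangle^{[0,j-1]}$ is equivalent to a product of $j-1$ copies of $\langle\Sigma\rangle$. Its circuits are all the $j$-element sets, and it mentions each symbol once. Taking it as $E_0$ gives the following.

**Corollary 5.3.** *Extend 2-DME by allowing one clause to carry a multiplicity $[0,i]$ with $i\le n$. For $n\ge4$, every complete learner from positive examples needs a characteristic sample of at least $\binom{n}{\lfloor n/2\rfloor}$ words.*

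## 6. Impact of negative examples

A sample may now contain trees that the schema must reject. A sound learner must then decide *consistency*, that is, whether some schema fits the sample.

A DME is specified by a clause number and a multiplicity for each symbol, together with a multiplicity for each clause. So exhaustive search examines at most

$$n(25n)^{n^2}=2^{(1+o(1))n^2\log n}$$

DMS. We show that almost all of these bits can act as independent Boolean variables.

Let $n$ be large, and let $q$ be the largest power of two not exceeding $n/\log n$. Put

$$\nu(n)=(n-1)(n-1-q)\log q=(1-o(1))\,n^2\log n .$$

**Lemma 6.1.** *There is a sample $D_0$ over $n$ labels, and a surjection $S\mapsto\chi_S$ from the DMS consistent with $D_0$ onto $\{0,1\}^{\nu(n)}$, with the following property. For each partial valuation $\sigma$ there is a tree $t_\sigma$ such that a DMS $S$ consistent with $D_0$ accepts $t_\sigma$ iff $\chi_S$ extends $\sigma$. Both $D_0$ and $t_\sigma$ can be built in polynomial time.*

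*Proof.* Write $\Sigma=\{r\}\cup\Lambda$. Split $\Lambda$ into *anchors* $s_1,\dots,s_q$ and a set $X$ of $n-1-q$ other labels. Let $t(a,w)$ be the tree with root $r$ and one child $a$, whose children are leaves forming the word $w$. The sample $D_0$ contains:

- as positive examples, the single node $r$, and the tree with root $r$ and two leaves of each label in $\Lambda$;
- as positive examples, $t(a,s_1\cdots s_q)$ and $t(a,x)$, for all $a\in\Lambda$ and $x\in X$;
- as negative examples, $t(a,x\,s_1\cdots s_q)$, for all $a\in\Lambda$ and $x\in X$.

A DME accepting $\varepsilon$ has no required clause. It therefore accepts $w$ iff it accepts each power $a^{w(a)}$ and no two distinct symbols of $w$ share a non-iterated clause.

Let $S$ be consistent with $D_0$. By the first two examples, every rule accepts $\varepsilon$, and the rule of $r$ accepts all words over $\Lambda$. In the rule of $a\in\Lambda$, each single symbol of $\Lambda$ is accepted, and no two anchors share a non-iterated clause. By the negative examples, each $x\in X$ shares such a clause with an anchor. This anchor is unique, and we denote its index by $\chi_S(a,x)$.

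Every function $\chi:\Lambda\times X\to\{1,\dots,q\}$ arises in this way. Indeed, let the rule of $a$ have, for each $i$, one clause with multiplicity $?$ listing $s_i$ and all $x$ with $\chi(a,x)=i$. Writing indices with $\log q$ bits identifies these functions with $\{0,1\}^{\nu(n)}$.

For $J\subseteq\{1,\dots,q\}$, let $w_{x,J}$ consist of $x$ and the anchors $s_i$ with $i\notin J$. The rule of $a$ accepts $w_{x,J}$ iff $\chi_S(a,x)\in J$.

The root $r$ of $t_\sigma$ has one child for each pair $(a,x)$. This child has label $a$ and leaves $w_{x,J}$, where $J$ is the set of values for $(a,x)$ that agree with $\sigma$. Then $S$ accepts $t_\sigma$ iff $\chi_S$ extends $\sigma$. ∎

**Running time.** SETH [11] states that for every $\delta>0$ there is a $j$ such that $j$-SAT on $m$ variables cannot be solved in time $O(2^{(1-\delta)m})$.

Given a CNF formula on $m$ variables, take the least $n$ with $\nu(n)\ge m$. Then $n^2\log n=(1+o(1))m$. For each non-tautological clause of the formula, add to $D_0$ the negative example $t_\sigma$, where $\sigma$ is the partial valuation falsifying that clause. The resulting sample has polynomial size, and it is consistent iff the formula is satisfiable.

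A consistency test with exponential factor $2^{(1-\delta)n^2\log n}$ would therefore decide satisfiability with exponential factor $2^{(1-\delta/2)m}$, contradicting SETH.

**Rounds of feedback.** Negative examples are motivated in [7] by schema maintenance with little user feedback. Suppose that a learner repeatedly proposes a DMS, and the user either accepts it or supplies a misclassified tree. These are the equivalence queries of Angluin [2], and we use the usual adversary argument.

If a proposal $S$ misclassifies an example of $D_0$, return that example. Otherwise, return $t_{\chi_S}$ as a negative example. Each answer excludes at most one valuation. After $2^{\nu(n)}-1$ rounds, some DMS still agrees with all the answers and differs from all the proposals. Together, the two arguments give the following.

**Theorem 6.2.** *For DMS over $n$ labels:*

1. *Assuming SETH, for no $\delta>0$ can the consistency of a sample of size $s$ be decided in time $2^{(1-\delta)n^2\log n}s^{O(1)}$.*
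2. *Unconditionally, every deterministic learner that only proposes DMS and receives counterexamples needs $2^{(1-o(1))n^2\log n}$ rounds in the worst case.*

*Exhaustive search matches both bounds up to a factor $1+o(1)$ in the exponent.*

**More occurrences.** It remains to check that a larger $k$ does not make consistency easy. Given a graph, take its vertices and three anchors as symbols. Let $D$ have as positive words $\varepsilon$, $s_1s_2s_3$, every single symbol, and $xy$ for every edge $xy$. Its negative words are $xs_1s_2s_3$ for every vertex $x$. As in Lemma 6.1, a DME fits $D$ iff the graph is 3-colorable.

For $k\ge2$, let $z$ contain every symbol $k-1$ times. Form $D'$ by concatenating $z$ to each word of $D$, and by adding the negative words $z-a$ and $z-a+b$ for all symbols $a\ne b$. If a DME $E$ fits $D$, then the $k$-DME $z\Vert E$ fits $D'$.

Conversely, let a $k$-DME $E'$ fit $D'$. The added negative words lie below positive ones, so by Lemma 4.1 they do not cover $P_{E'}$. The word $z$ covers $P_{E'}$ by some $\mu$. Since $z-a$ does not, $\mu$ chooses $a$ exactly $k-1$ times. Since no $z-a+b$ does, each clause with $\mu(F)=a$ has alphabet $\{a\}$.

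Thus there are $k-1$ required clauses per symbol $a$, each equivalent to $a$ or to $a\Vert a^*$. The other clauses form a DME with a downward closed language. A factor $a^*$ can be absorbed into this DME after deleting $a$ from it. Hence $L(E')=\{z\}\uplus L(E)$ for a DME $E$, and $E$ fits $D$.

Trees of depth one under a new root label transfer this reduction to schemas. The positive examples force all leaves to be accepted, and the new label can be deleted from the root's rule as in Section 4.

**Theorem 6.3.** *For every fixed $k\ge1$, consistency for $k$-DMS is NP-hard. Unless P = NP, the class $k$-DMS is not learnable in polynomial time and data from positive and negative examples.*

## 7. Conclusions and future work

Multiplicity schemas have polynomially many characteristic positive examples exactly when each symbol is limited to at most two occurrences per rule. With negative examples, exhaustive search over DMS has the optimal exponent, for time under SETH and for rounds of feedback unconditionally.

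Three questions remain for two occurrences. The first is whether a triple can be converted into a 2-DME in polynomial time, which would remove the long example from Lemma 4.7(3). The second is whether a minimal consistent 2-DME can be found in polynomial time for every positive sample. The third is the optimal degree of the polynomial bounding the characteristic samples.
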